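# How Many States Must an Approximate Bilinear Program Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate bilinear programming bounds the policy loss by $H\beta$, where $H=1/(1-\gamma)$ is the horizon and $\beta$ is the optimal Bellman residual of the full program. We determine how much of this guarantee survives when the program is restricted to a sample of states, each included with all its actions and exact transition probabilities. Suppose that there are $d$ features and a fixed number $A\ge3$ of actions, with $d\ge 2A+19$, and let $0<\theta<1$. We show that $\Theta(d^A/\theta^{A-2})$ states are necessary and sufficient, in the worst case, for every optimal solution to have loss $O(H^{1+\theta}\beta)$. Hence no sample size independent of the horizon preserves the linear bound. With two actions, the number is between $\Omega(d^2)$ and $O(d^2\log(2/\theta))$. The lower bounds are explicit and hold even when the sample is chosen with full knowledge of the problem. The upper bounds show that a good sample exists, with a non-explicit loss constant that depends on $d$, $A$ and $\theta$.

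## 1. Motivation

The classical bounds on the policy loss of approximate dynamic programming (ADP) grow with the square of the horizon (Bertsekas and Tsitsiklis, 1996). The approximate bilinear program (ABP) of Petrik and Zilberstein (2010, 2011) is an exception. It minimizes the $L_\infty$ Bellman residual globally, and its loss is linear in the horizon. They show that this minimization is NP-hard.

Computation is not the only obstacle. The full ABP has variables and constraints for every state, so large problems are solved on a sample. It is natural to hope that a well-chosen sample, whose size depends only on the numbers of features and actions, keeps the linear bound. We show that this fails with three actions, even when the program is solved exactly and the sample is the best possible one.

We also determine what a sample does achieve. For fixed $A\ge3$, once the number $N$ of states exceeds a constant multiple of $d^A$, the best worst-case exponent of the horizon in the loss is
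$$1+\Theta\Big(\big(d^A/N\big)^{1/(A-2)}\Big).$$
With three actions this is $1+\Theta(d^3/N)$. Below a smaller multiple of $d^A$, the loss can again be quadratic in the horizon.

Section 2 fixes the notation, and Section 3 states the main theorem. Section 4 constructs the hard instances, and Section 5 proves the upper bound. Section 6 compares the results with earlier work and shows that the sampling bound of Petrik and Zilberstein (2010) needs a further assumption. Two geometric results are proved in the appendix.

Throughout, a sampled state comes with all of its actions and their exact transition distributions. There is thus no estimation error, and all of the additional loss is due to missing states.

## 2. Framework and Notation

This section defines the sampled program and its loss. A Markov decision process (MDP) has a finite state set $\mathcal S$, actions $1,\dots,A$, transition probabilities $P(s,a,s')$, rewards $r(s,a)$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The residual of a value function $v$ at a state and action is the affine function
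$$\ell_{s,a}(v)=v(s)-r(s,a)-\gamma\sum_{s'}P(s,a,s')v(s').$$
The Bellman operator $L$ satisfies $(v-Lv)(s)=\min_a\ell_{s,a}(v)$. Policies are stationary and deterministic. A policy is *greedy* for $v$ if it attains this minimum in every state. The *loss* of a policy $\pi$ is $\|v^*-v_\pi\|_\infty$.

Let $\mu$ be the discounted state visitation frequency of $\pi$ from $s_0$, normalized to sum to one. For every $v$,
$$v(s_0)-v_\pi(s_0)=H\sum_s\mu(s)\,\ell_{s,\pi(s)}(v).\tag{1}$$
Applying (1) to an optimal policy and to a greedy policy $\pi$ gives
$$0\le v-Lv\le\phi\quad\Longrightarrow\quad v^*\le v\le v_\pi+H\phi\le v^*+H\phi.\tag{2}$$

An *instance with $d$ features* is an MDP together with a set $\mathcal M\subseteq\mathbb R^{\mathcal S}$ of *representable* functions. The set $\mathcal M$ is a nonempty convex polyhedron, is closed under adding constants, and spans a space of dimension at most $d$. The instance is *linear* if $\mathcal M$ is a subspace. We allow negative rewards, since shifting all rewards by a constant changes none of the results.

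**Definition 1.** For a nonempty sample $\Sigma\subseteq\mathcal S$, the program $\mathrm{ABP}(\Sigma)$ is
$$\min_{v\in\mathcal M}\ \max_{s\in\Sigma}\,(v-Lv)(s)\qquad\text{s.t.}\quad (v-Lv)(s)\ge0\quad\forall s\in\Sigma .$$
The optimal value of $\mathrm{ABP}(\mathcal S)$ is denoted by $\beta$. The largest loss of a policy that is greedy for an optimal solution of $\mathrm{ABP}(\Sigma)$ is denoted by $\operatorname{loss}(\Sigma)$.

This is the robust ABP of Petrik and Zilberstein with the policy variables eliminated. By (2), $\operatorname{loss}(\mathcal S)\le H\beta$. They also show that $\beta\le2(1+\gamma)\varepsilon$, where $\varepsilon=\min_{v\in\mathcal M}\|v-v^*\|_\infty$.

## 3. Sampling Guarantees

This section states the tradeoff between the size of the sample and the exponent of the horizon.

**Definition 2.** Let $N(d,A,\theta)$ be the least $N$ with the following property. There is a constant $c=c(d,A,\theta)$ such that every instance with $d$ features and $A$ actions has a sample $\Sigma$ with
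$$|\Sigma|\le N\qquad\text{and}\qquad\operatorname{loss}(\Sigma)\le c\,H^{1+\theta}\beta .$$

The sample may depend on the instance in any way. The number of states and the discount factor are unrestricted.

**Theorem 3.** *For each $A\ge2$ there are constants $c_A,C_A>0$ such that the following holds for all $d\ge2A+19$ and $0<\theta<1$. If $A\ge3$, then*
$$c_A\,\frac{d^A}{\theta^{A-2}}\ \le\ N(d,A,\theta)\ \le\ C_A\,\frac{d^A}{\theta^{A-2}} .$$
*For two actions, $c_2d^2\le N(d,2,\theta)\le C_2d^2\log(2/\theta)$.*

The theorem remains true if only linear instances are allowed, or if $\beta$ is replaced by $\varepsilon$ in Definition 2. This is because $\beta\le4\varepsilon$ always holds, while the hard instances are linear and have $\varepsilon\le\beta$.

## 4. Lower Bound

This section constructs instances on which every small sample fails.

**Theorem 4.** *Let $A\ge2$, $m\ge2$ and $n\ge1$ be integers, let $H\ge30$, and put $T=(A-2)(n-1)$. There is a linear instance with $A$ actions, $Am+19$ features and $\varepsilon\le\beta=1$ that has the following property. Whenever $|\Sigma|<m^An^{A-2}$, the program $\mathrm{ABP}(\Sigma)$ has an optimal solution all of whose greedy policies have loss at least*
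$$\frac{1}{8m}\,H^{1+1/(T+1)} .$$

Taking $n=1$ gives a loss of $H^2/(8m)$ with fewer than $m^A$ states. Taking $n$ to be a small multiple of $\log H$ shows that, for fixed $m$ and $A\ge3$, a loss of $O(H\beta)$ requires $\Omega((\log H)^{A-2})$ states.

The MDP has two disconnected components, each with its own features. The *test component* contains many states, each of which alone exposes one bad value function. The *guard component* keeps the optimal objective value from being small enough to reject these functions by other means.

### 4.1 The Test Component

Let $G=(H-1)^{1/(T+1)}$, and fix a cost $0<g\le G/(4m)$. Let $\Lambda$ be the set of integer vectors $(\lambda_2,\dots,\lambda_A)$ that sum to $T$ and satisfy $0\le\lambda_a\le n-1$ for $2\le a<A$. Then $|\Lambda|=n^{A-2}$, and all coordinates lie in $[0,T]$.

The *test states* are the $m^An^{A-2}$ pairs $(k,\lambda)$ with $k\in\{1,\dots,m\}^A$ and $\lambda\in\Lambda$. Their actions are as follows.

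- Action 1 has reward $-g$. It redraws $k_1$ uniformly and keeps all other coordinates.
- Action $a\ge2$ has reward 0. It leads to an absorbing state $(k,\lambda,a)$ with reward 0.

Thus $v^*=0$ on this component. The representable functions have $Am+1$ parameters $x_0$ and $x_{a,j}$:
$$v(k,\lambda)=x_0+x_{1,k_1},\qquad v(k,\lambda,a)=x_0+\frac{x_{1,k_1}-G^{-\lambda_a}x_{a,k_a}}{\gamma}.$$
At $s=(k,\lambda)$, the residuals are
$$\ell_{s,1}=\frac{x_0}H+g+x_{1,k_1}-\frac\gamma m\sum_{j}x_{1,j},\qquad \ell_{s,a}=\frac{x_0}H+G^{-\lambda_a}x_{a,k_a}\quad(a\ge2).\tag{3}$$

**Lemma 5.** *For each test state $t$ there is a representable $v^t$ whose Bellman residual is nonnegative on the test component and is at most 1 there except at $t$. Every policy greedy for $v^t$ has loss at least $Hg$.*

*Proof.* Let $t=(k^\circ,\lambda^\circ)$. Set $x_0=H/2$, and define the remaining parameters $x^t$ by
$$x^t_{1,k_1^\circ}=mg/\gamma,\qquad x^t_{a,k_a^\circ}=\tfrac12G^{\lambda_a^\circ+1}\quad(a\ge2),$$
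with all other entries zero. Then (3) becomes
$$\ell_{s,1}=\tfrac12+\tfrac{mg}{\gamma}\,\mathbb 1\{k_1=k_1^\circ\},\qquad \ell_{s,a}=\tfrac12+\tfrac12G^{\lambda_a^\circ-\lambda_a+1}\,\mathbb 1\{k_a=k_a^\circ\}.$$
All of these are positive. If $k\ne k^\circ$, one of them equals $1/2$. If $\lambda\ne\lambda^\circ$, then $\lambda_a\ge\lambda^\circ_a+1$ for some $a$, because the two vectors have the same sum. For this action, $\ell_{s,a}\le1$.

The residual at an absorbing state is
$$\frac12+\frac{x^t_{1,k_1}-G^{-\lambda_a}x^t_{a,k_a}}{H-1}.$$
Both terms in the numerator lie in $[0,(H-1)/2]$, so this residual lies in $[0,1]$.

Finally, consider the $m$ test states that agree with $t$ except possibly in $k_1$. Action 1 is the only greedy action in each of them, since $mg/\gamma<G/2$. A greedy policy never leaves these states and pays $g$ in every step. ∎

### 4.2 The Guard Component

The guard is deterministic and has 19 states. There are three *rich* hubs, three *poor* hubs, two relays $b',b''$ for each hub $b$, and an absorbing state $o$ with reward 0. Hubs of different kinds are called *opposite*, and the hubs of each kind are numbered from 1 to 3.

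- A hub $b$ can *stop* or *leave*. Stopping leads to $o$, with reward 1 if $b$ is rich and 0 if $b$ is poor. Leaving leads to $b'$, with reward $-H^2$.
- The relay $b'$ can move to the first hub opposite to $b$, or to $b''$.
- The relay $b''$ can move to the second or the third hub opposite to $b$.

The moves of the relays have reward 0. Any further actions duplicate existing ones. We have $0\le v^*\le1$, with $v^*=1$ on rich hubs and $v^*=0$ on poor hubs.

Let $\sigma(v)$ be the sum of $v$ over the poor hubs minus its sum over the rich hubs. A function on the guard is representable when $\sigma(v)=0$. These functions form a space of dimension 18 that contains the constants.

Let $\bar v$ equal 1 on the hubs, $\gamma$ on the relays, and 0 at $o$. It is representable, it is within 1 of $v^*$, and it satisfies $0\le\bar v-L\bar v\le1$.

**Lemma 6.**

1. *If any function $v$ satisfies $0\le v-Lv\le\phi\le1$ on the guard, then $\phi\ge1+\sigma(v)/3$.*
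2. *For each guard state, there is a representable $v$ with $v=Lv$ at the other 18 states, all of whose greedy policies have loss at least $H^2-1$.*

*Proof.* For the first claim, (2) gives $0\le v\le H+1$. Leaving a hub therefore has residual at least $H^2-H-1>1$, so stopping has residual in $[0,\phi]$. Hence $v\ge1+\gamma v(o)$ on rich hubs and $v\le\phi+\gamma v(o)$ on poor hubs. It follows that $\sigma(v)\le3\phi-3$.

For the second claim, it suffices to make leaving the only greedy action at some hub. That hub then has $v_\pi\le1-H^2$ and $v^*\ge0$.

Suppose first that the exceptional state is $o$. Put $z=-H^2/(1-\gamma^3)$. Give every hub $b$ the value $z$, and set $v(b'')=\gamma z$, $v(b')=\gamma^2z$ and $v(o)=(z-2)/\gamma$. Then $\sigma(v)=0$, and the relays satisfy the Bellman equation. At each hub, leaving is worth $z$ and stopping is worth at most $z-1$.

Now suppose that the exceptional state is $b$, $b'$ or $b''$ for some hub $b$. Let $j\in\{2,3\}$ be the number of steps from an opposite hub to $b$. Define
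$$z=\frac{3H^2+2v^*(b)}{3\gamma^j-1},\qquad y=\gamma^jz-H^2=\frac{z+2v^*(b)}3 .$$
Since $\gamma^3\ge0.9$, we have $\frac32H^2\le z\le2H^2$ and $\frac12H^2\le y\le H^2$.

Set $v(b)=z$ and $v(o)=0$. Give the opposite hubs the value $y$, and give the two remaining hubs the value $v^*(b)$. Then $\sigma(v)=0$. If the exceptional state is $b'$, set $v(b')=(z+H^2)/\gamma$. If it is $b''$, set $v(b'')=(z+H^2)/\gamma^2$. Define $v$ at all other relays by the Bellman equation.

It remains to check the hubs.

- At an opposite hub, leaving is worth $\gamma^jz-H^2=y$, and stopping is worth at most $1<y$.
- At the two other hubs of the same kind as $b$, stopping is worth $v^*(b)$, and leaving is worth at most $y-H^2\le0$.
- If $b$ is not the exceptional state, leaving $b$ is worth exactly $z$, and stopping is worth less. ∎

Theorem 4 follows by combining the two components.

*Proof of Theorem 4.* Take $g=G/(4m)$. The function that equals $\bar v$ on the guard and 0 on the test component shows that $\varepsilon\le1$ and $\beta\le1$. Lemma 6(1) gives $\beta\ge1$.

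Suppose that $\Sigma$ misses a guard state. Extend the function of Lemma 6(2) by zero on the test component. It is feasible with objective value 0, so it is optimal. Its greedy policies lose at least $H^2-1$, which exceeds the claimed bound.

Otherwise, $\Sigma$ contains the guard, and the optimal value is at least 1 by Lemma 6(1). The sample misses some test state $t$. The function formed by $\bar v$ and $v^t$ is feasible with objective value 1, so it is optimal. Its greedy policies lose at least $HG/(4m)\ge H^{1+1/(T+1)}/(8m)$. ∎

*Proof of the lower bounds in Theorem 3.* Let $m=\lfloor(d-19)/A\rfloor$. For $A=2$, take $n=1$. For $A\ge3$, take the largest $n$ with $(A-2)(n-1)+1<1/\theta$, so that $n\ge1/((A-1)\theta)$. In both cases $1/(T+1)>\theta$. Letting $H\to\infty$ in Theorem 4 gives $N(d,A,\theta)\ge m^An^{A-2}$. ∎

### 4.3 Ties Among Optimal Solutions

Theorem 4 exhibits one bad optimal solution. A statement about all samples has to take this form: when a single state is sampled, every representable function becomes optimal after adding a constant. For samples that contain the guard, a polyhedral variant makes every optimal solution bad.

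**Proposition 7.** *Take the parameters of Theorem 4, and let $N_0=m^An^{A-2}$. There is an instance on the same states, with $Am+20$ features and $\beta\le2$, that has the following property. If $\Sigma$ contains the guard and misses a test state, then every policy greedy for any optimal solution of $\mathrm{ABP}(\Sigma)$ has loss at least $H^{1+1/(T+1)}/(8mN_0)$.*

*Proof.* Take $g=G/(4mN_0)$. Let $\mathcal M$ consist of the functions with $x_0$ arbitrary and
$$x=\sum_tp_tx^t,\qquad \sigma(v)=3\Big(1-\sum_tp_t\Big)\qquad\text{for some }p\ge0\text{ with }\sum_tp_t\le1 .$$
To see that $\beta\le2$, take $p=0$, $x_0=0$ and $v(o)=0$. Give rich hubs the value 1 and poor hubs the value 2, and define the relays by the Bellman equation.

If $\Sigma$ misses $t$, then $\bar v$ and $v^t$ give objective value 1. By Lemma 6(1), every optimal solution therefore has $\sum_tp_t=1$, and so $p_{t'}\ge1/N_0$ for some $t'$. On the $m$ states that agree with $t'$ except possibly in $k_1$, equation (3) gives
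$$\ell_{s,1}-\frac{x_0}H\le \frac{mg}\gamma<\frac G{2N_0}\le\ell_{s,a}-\frac{x_0}H\qquad(a\ge2).$$
Every greedy policy takes action 1 in these states and loses $Hg$. ∎

## 5. Upper Bound

This section shows that, with three or more actions, the construction above is optimal up to a factor that depends only on $A$.

**Theorem 8.** *Let $d\ge1$ and $0<\theta<1$. Then $N(d,A,\theta)\le C_Ad^A\theta^{-(A-2)}$ for $A\ge3$, and $N(d,2,\theta)\le C_2d^2\log(2/\theta)$.*

We build the sample in two stages. The first confines the solutions to a region of polynomial size in $H$. The second repeatedly halves the excess exponent in the loss.

### 5.1 Unions of Slabs

A sampled state forces at least one of its $A$ residuals to be small. It therefore confines the solution to a union of $A$ slabs. We need two results about such unions, both proved in the appendix. In each, "sufficiently large" depends only on the fixed parameters.

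**Lemma 9.** *Fix positive integers $A,D$ and rationals $0<\theta\le\rho_1,\dots,\rho_A$, and let $h$ be sufficiently large. Let $Y_1,\dots,Y_A$ be real $n\times n$ matrices of rank at most $D$. Call a pair $(j,i)$*

- *bounded if $|Y_a(j,i)|\le h^{\rho_a}$ for all $a$;*
- *null if there is an $a$ such that $|Y_a(j,i)|\le1$ and $|Y_b(j,i)|\le h^{\rho_b}$ for all $b<a$.*

*Suppose that every pair is bounded or null, that every pair with $j<i$ is null, and that $|Y_a(i,i)|\ge h^\theta$ for all $a$ and $i$. Then $n\le D^A\prod_{a=1}^A(\rho_a/\theta)$.*

For a tuple of functions $f=(f_1,\dots,f_A)$, write $|f|(x)=\min_a|f_a(x)|$.

**Proposition 10.** *Fix the same parameters, and let $h$ be sufficiently large. Let $V$ be a space of real functions on a set $X$, with $\dim V\le D$. Let $\mathcal F\subseteq V^A$ be finite, with $|f_a|\le h^{\rho_a}$ on $X$ for all $f\in\mathcal F$ and all $a$. Then there is $J\subseteq\mathcal F$ with*
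$$|J|\le(8D)^A\prod_{a=1}^{A-1}\frac{\rho_a}\theta$$
*such that every $x\in X$ with $|f|(x)\le1$ for all $f\in J$ satisfies $|f|(x)\le h^\theta$ for all $f\in\mathcal F$.*

Applied directly to the residuals, the proposition would give the exponent $A-1$. We save one more factor of $1/\theta$ by using (1) to narrow the range of the residual of the action that a policy takes.

### 5.2 Confining the Solutions

Assume for now that $\beta\le1$, and let $D=d+1$. The affine functions on $\operatorname{span}\mathcal M$ form a space of dimension at most $D$. Every optimal solution of $\mathrm{ABP}(\Sigma)$ lies in the closed set
$$F(\Sigma)=\{v\in\mathcal M:\ 0\le(v-Lv)(s)\le1\ \ \forall s\in\Sigma\},$$
which shrinks as $\Sigma$ grows. Define
$$R(v)=\max_s\,(v-v^*)(s),\qquad W(v)=\frac1H\max_{\pi\text{ greedy for }v}\ \max_s\,(v-v_\pi)(s),$$
and let $\Delta_{s,a}=\ell_{s,a}(v^*)\ge0$. Note that $R(v)\le HW(v)$.

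We use the following consequence of linear programming duality twice.

> (LP) In a space of dimension at most $d$, an affine inequality that is valid on a nonempty polyhedron follows from at most $d$ of its defining inequalities.

Take a basis of $E=\operatorname{span}(\mathcal M\cup\{v^*\})$, and choose $\dim E\le D$ states $s_k$ on which its determinant is largest in absolute value. By Cramer's rule, $\|e\|_\infty\le D\max_k|e(s_k)|$ for all $e\in E$.

Each inequality $v(s_k)\ge v^*(s_k)$ is valid on $\{v\in\mathcal M:v\ge Lv\}$. By (LP), a sample $\Sigma_0$ of at most $dD$ states enforces all of them. For $v\in F(\Sigma_0)$ and a greedy policy $\pi$, it follows that
$$\|v-v^*\|_\infty\le DR(v),\qquad|\ell_{s,a}(v)-\Delta_{s,a}|\le2DR(v),\qquad\|v^*-v_\pi\|_\infty\le(D+1)HW(v).\tag{4}$$

**Lemma 11.** *Let $h\ge H$ be sufficiently large in terms of $d$ and $A$. Adding at most $(3D)^A$ states to $\Sigma_0$ gives a sample $\Sigma_1$ such that $R\le h^2$ and $W\le2Dh^2$ on $F(\Sigma_1)$.*

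*Proof.* Number the actions of each state so that $0=\Delta_{s,1}\le\dots\le\Delta_{s,A}$. Let $\bar\Delta$ exceed $h^2$ and every $\Delta_{s,a}$.

Start from $\Sigma=\Sigma_0$, and repeat the following while $R>h^2$ somewhere on $F(\Sigma)$. Choose $v_i\in F(\Sigma)$ that maximizes $\min\{R(v),\bar\Delta\}$. Then add to $\Sigma$ a state $t_i$ at which $v_i-v^*$ attains its maximum $R_i=R(v_i)$.

The maximizer exists, because either $R$ reaches $\bar\Delta$ or $F(\Sigma)$ is compact by (4). We have $R_i>h^2$, and $\min\{R_i,\bar\Delta\}$ is nonincreasing in $i$. The matrices
$$Y_a(j,i)=\frac{h^2\,\ell_{t_j,a}(v_i)}{R_i\,(1+\Delta_{t_j,a}/R_j)}$$
have rank at most $D$. We check the hypotheses of Lemma 9 with $\theta=1$ and $\rho_a=3$.

*Diagonal entries.* Since $t_i$ maximizes $v_i-v^*$, every action satisfies $\ell_{t_i,a}(v_i)\ge\Delta_{t_i,a}+(1-\gamma)R_i$. As $1-\gamma\ge1/h$, this gives $Y_a(i,i)\ge h$.

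*Pairs with $j\ge i$.* Either $R_i\ge\bar\Delta$ or $R_i\ge R_j$. In both cases $\Delta_{t_j,a}/R_i\le1+\Delta_{t_j,a}/R_j$. By (4), $|Y_a(j,i)|\le(1+2D)h^2\le h^3$, so the pair is bounded.

*Pairs with $j<i$.* The state $t_j$ is already sampled when $v_i$ is chosen, so $0\le\ell_{t_j,a}(v_i)\le1$ for some $a$. Then $|Y_a(j,i)|\le1$. For $b<a$, (4) gives $\Delta_{t_j,b}\le\Delta_{t_j,a}\le1+2DR_i$, and hence $|Y_b(j,i)|\le(1+4D)h^2\le h^3$. The pair is null.

The process therefore stops after at most $(3D)^A$ steps. Then (1) and (4) give $W(v)\le\max_s\ell_{s,1}(v)\le2Dh^2$. ∎

### 5.3 Halving the Exponent

**Lemma 12.** *Fix a rational $0<w\le3$, and let $H$ be sufficiently large in terms of $d$, $A$ and $w$. Suppose that $\Sigma\supseteq\Sigma_0$, and that $R\le H^2$ and $W\le H^w$ on $F(\Sigma)$. Then adding at most*
$$2dD+4(8D)^A(12/w)^{A-2}$$
*states gives a sample $\Sigma'$ with $W\le H^{w/2}$ on $F(\Sigma')$.*

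*Proof.* We first bound the range of each residual. Consider the polytope
$$Q=\{v\in\mathcal M:\ v\ge Lv,\ \|v-v^*\|_\infty\le DH^{1+w}\}.$$
It is nonempty by (2), since $\beta\le1$. Let $p_0,\dots,p_k$ span a simplex of maximum volume in $Q$, where $k=\dim Q\le d$. By maximality, every $v\in Q$ has the form
$$v=\sum_i\alpha_ip_i,\qquad\sum_i\alpha_i=1,\qquad|\alpha_i|\le1.\tag{5}$$

Condition (5) amounts to at most $2D$ affine inequalities on $\operatorname{span}\mathcal M$. By (LP), it follows from at most $2dD$ of the constraints of $Q$. The constraints of $\mathcal M$ and the norm constraints already hold on $F(\Sigma)$, the latter by (4). Add the states of the remaining selected constraints to $\Sigma$, and let $X$ be the resulting set $F(\Sigma)$. Then (5) holds on $X$.

Put
$$u_{s,a}=\sum_i\ell_{s,a}(p_i),\qquad \kappa_{s,a}=1+H^{-w}u_{s,a}.$$
Each $\ell_{s,a}(p_i)$ is nonnegative. Thus (5) gives $|\ell_{s,a}|\le u_{s,a}\le\kappa_{s,a}H^w$ on $X$.

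The weights $\kappa$ are small on average along greedy policies. Let $\pi$ be greedy for some $v\in X$, and let $\mu$ be its visitation frequency from any state $s_0$. By (1) and (4),
$$\sum_s\mu(s)u_{s,\pi(s)}=\frac1H\sum_i\big[(p_i-v^*)(s_0)+(v^*-v_\pi)(s_0)\big]\le D(2D+1)H^w .$$
Consequently,
$$\sum_s\mu(s)\,\kappa_{s,\pi(s)}\le4D^2.\tag{6}$$

For each pair $(s,a)$, form a tuple $f^{s,a}$. Its first entry is $\ell_{s,a}/\kappa_{s,a}$, and its other entries are the functions $\ell_{s,b}$ with $b\ne a$. If one of these other entries exceeds $H^3$ in absolute value somewhere on $X$, replace it by the constant $H^3$. By (4), a replaced residual exceeds $H^3-4DH^2>1$ everywhere on $X$.

Apply Proposition 10 with $h=H$, $\theta=w/4$, $\rho_1=w$ and $\rho_2=\dots=\rho_A=3$. It selects at most $4(8D)^A(12/w)^{A-2}$ tuples. Add their states to obtain $\Sigma'$.

Let $v\in F(\Sigma')\subseteq X$. At every sampled state, some residual of $v$ lies in $[0,1]$, and this residual was not replaced. Since $\kappa\ge1$, all selected tuples have $|f|(v)\le1$. Hence $|f^{s,a}|(v)\le H^{w/4}$ for every pair $(s,a)$.

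Let $\pi$ be greedy for $v$, and take $a=\pi(s)$. Either the first entry of $f^{s,a}$ is at most $H^{w/4}$, or $\ell_{s,a}(v)\le\ell_{s,b}(v)\le H^{w/4}$ for some $b$. In both cases,
$$\ell_{s,\pi(s)}(v)\le\kappa_{s,\pi(s)}H^{w/4}.$$
By (1) and (6), $W(v)\le4D^2H^{w/4}\le H^{w/2}$. ∎

*Proof of Theorem 8.* Let $\beta\le1$, and suppose first that $H\ge H_0$ for a sufficiently large $H_0=H_0(d,A,\theta)$. Lemma 11 with $h=H$ gives $R\le H^2$ and $W\le H^3$. Apply Lemma 12 with $w=3,\frac32,\frac34,\dots$ for as long as $w>\theta/2$. At the end $W\le H^{\theta/2}$, so the loss is at most $(D+1)H^{1+\theta/2}$ by (4).

For $A\ge3$, the numbers of added states are dominated by a geometric series whose sum is at most $C_Ad^A\theta^{-(A-2)}$. For $A=2$, there are $O(\log(2/\theta))$ steps, each adding $O(d^2)$ states.

If $H<H_0$, apply Lemma 11 with $h=H_0$. By (4), the loss is at most $2D(D+1)H_0^2H$.

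It remains to remove the assumption $\beta\le1$. Multiplying the rewards and $\mathcal M$ by a positive number multiplies $\beta$ and all losses by that number. If $\beta>0$, scale it to 1. If $\beta=0$, the argument applies at every scale, so there are samples of the stated size with arbitrarily small loss. There are finitely many samples, so one of them has loss zero. ∎

## 6. Discussion and Related ADP Methods

This section relates the bounds to earlier work and identifies the ideas that we borrow.

The closest result is the sampling theorem in Section 6 of Petrik and Zilberstein (2010). Our comment concerns this arXiv version. The theorem assumes that a representable function satisfying the sampled constraints violates the others by at most $\epsilon_p$. It then bounds the loss by $2H(\min_{v\in\mathcal M}\|v-Lv\|_\infty+\epsilon_p)$.

Our construction shows that this assumption is not sufficient. Take $n=1$ in Theorem 4, and sample every state except one test state. By (3), each constraint of the missing state also occurs at another test state, so $\epsilon_p=0$. The stated bound is then at most $2H$, but an optimal solution has loss at least $H^2/(8m)$. A missing state removes a term of the objective as well as constraints, and $\epsilon_p$ accounts only for the constraints. The guarantee for the full program is unaffected.

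For approximate linear programming, de Farias and Van Roy (2004) analyze randomly sampled constraints. Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) use core states whose features cover those of all other states. The latter obtain an efficient planner with loss $O(H^2\varepsilon)$, and they note that a core set may have to contain every state. Theorem 8 needs no covering condition and has a smaller exponent of the horizon. However, it provides no efficient algorithm, and its loss constant depends on $d$.

The factor $d^A$ has a known source. TensorPlan (Weisz et al., 2021) multiplies the $A$ residuals of a state, which turns exact Bellman consistency into a linear condition in dimension $(d+1)^A$. The same dimension count underlies the Helly theorem for hypersurfaces of Motzkin and of Deza and Frankl (1987). Plain multiplication is too lossy for our purpose. If one factor is at most 1 and the others are at most $h$, the product may be $h^{A-1}$, and a bound of that size certifies only a factor of size $h^{1-1/A}$. Proposition 10 reaches every positive rational exponent.

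Query lower bounds for planning, such as those of Lattimore et al. (2020) and Weisz et al. (2021), apply to all algorithms and work by hiding information. Theorem 4 concerns one formulation and hides nothing from the sampler. Neither kind of result implies the other.

Several other ingredients have precedents. Har-Peled (2004) uses geometrically spaced scales to rule out small coresets for covering points by slabs, and Edwards and Varadarajan (2005) give polylogarithmic coresets for integer points. There the data are points, whereas in Proposition 10 each datum is a union of slabs. The choice of states by maximum determinant is the barycentric spanner of Awerbuch and Kleinberg (2008). The thinning step in Appendix A.2 adapts the sampling argument of Clarkson (1995).

## 7. Conclusion and Future Work

For a fixed number $A\ge3$ of actions and $d\ge2A+19$ features, the sampled ABP needs $\Theta(d^A/\theta^{A-2})$ states in the worst case to guarantee a loss of order $H^{1+\theta}\beta$. Samples of size independent of the horizon can thus approach the exponent of the full program, but cannot attain it.

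Three questions remain. With two actions, our bounds differ by a factor of $\log(2/\theta)$, and we do not know whether a bounded sample preserves the linear loss. The loss constant in Theorem 8 comes from a semialgebraic argument, and it is open whether it can be made polynomial in $d$. Finally, our sample is built from the whole MDP, and finding a comparable one from a simulator is a separate problem.

## Appendix A. Proofs

### A.1 The Rank Bound

The idea is to replace real entries by series in $1/h$. Truncating the series turns small entries into exact zeros, at a controlled cost in rank.

We use a standard transfer principle (Basu et al., 2006, Chapter 3). Consider a Boolean combination of polynomial inequalities in a parameter $t$ and finitely many unknowns. If it has real solutions for arbitrarily small $t>0$, then it has a solution in the field of real Puiseux series in $t$, ordered so that $t$ is a positive infinitesimal.

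*Proof of Lemma 9.* Let $n$ be the least integer above the claimed bound. If the lemma fails, then by taking leading submatrices we obtain $n\times n$ examples for arbitrarily large $h$.

The exponents are rational, and the rank conditions are expressed by minors. The hypotheses are therefore a Boolean combination of polynomial inequalities in the entries and $t=1/h$. By the transfer principle, they hold for some matrices $Y_a$ of Laurent series in $\tau=t^{1/q}$. Choose $q$ so that $r_a=q\rho_a$ and $q\theta$ are integers.

Put $Z_a=\tau^{r_a}Y_a$, and let $\operatorname{ord}$ denote the lowest exponent of $\tau$, with $\operatorname{ord}0=\infty$. Each $Z_a$ has rank at most $D$, and the following hold.

- For a bounded pair, $\operatorname{ord}Z_a(j,i)\ge0$ for all $a$.
- For a null pair, there is an index $a^*$ with $\operatorname{ord}Z_{a^*}(j,i)\ge r_{a^*}$ and $\operatorname{ord}Z_b(j,i)\ge0$ for all $b<a^*$.
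- Diagonal pairs are not null, so they are bounded, and $0\le\operatorname{ord}Z_a(i,i)\le r_a-q\theta$.

For a power series $f$, let $T_r(f)$ be the real $r\times r$ matrix of multiplication by $f$ on $\mathbb R[[\tau]]/(\tau^r)$. Its rank is $\max\{r-\operatorname{ord}f,0\}$. For a matrix $K$ of power series, let $T_r(K)$ be the block matrix obtained by applying $T_r$ to each entry. Then
$$\operatorname{rank}T_r(K)\le r\cdot\operatorname{rank}K.\tag{7}$$
Indeed, $\mathbb R[[\tau]]$ is a principal ideal domain, so $K=UU'$ over this ring with inner dimension $\operatorname{rank}K$. Since $T_r$ is a ring homomorphism, $T_r(K)=T_r(U)T_r(U')$.

We now define real matrices $B_0,\dots,B_A$, each divided into $n\times n$ blocks. Let every block of $B_0$ be the scalar 1. Given $B_{a-1}$, set
$$K_a(j,i)=Z_a(j,i)\,B_{a-1}(j,i),\qquad B_a=T_{r_a}(K_a).$$

By induction on $a$, the entries of $K_a$ are power series, and $B_a(j,i)=0$ for every null pair with $a^*\le a$. For a null pair with $a^*<a$, the block $B_{a-1}(j,i)$ is already zero. For every other pair, $Z_a(j,i)$ is a power series. When $a^*=a$, its order is at least $r_a$, so $T_{r_a}$ maps the block to zero.

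The matrix $K_a$ is the entrywise product of $B_{a-1}$ and a matrix of rank at most $D$. Its rank is thus at most $D\operatorname{rank}B_{a-1}$. By (7),
$$\operatorname{rank}B_A\le D^A\prod_ar_a .$$

On the other hand, $B_A$ is block triangular, since all pairs with $j<i$ are null. Its $i$th diagonal block is the Kronecker product of the matrices $T_{r_a}(Z_a(i,i))$, which has rank at least $(q\theta)^A$. Hence $n(q\theta)^A\le D^A\prod_a(q\rho_a)$, contrary to the choice of $n$. ∎

### A.2 Selecting the Tuples

*Proof of Proposition 10.* For $J\subseteq\mathcal F$ and $\eta\ge0$, let
$$X(J,\eta)=\{x\in X:\ |f|(x)\le h^\eta\ \ \forall f\in J\}.$$
Also let $B(\delta)=D^A\prod_{a<A}(\rho_a/\delta)$. We must find $J$ with $|J|\le8^AB(\theta)$ and $X(J,0)\subseteq X(\mathcal F,\theta)$.

*Step 1: a family of bounded size.* Start with $J=\emptyset$. While possible, choose $x_i\in X(J,\theta/2)$ and $f^i\in\mathcal F$ with $|f^i|(x_i)>h^\theta$, and add $f^i$ to $J$. The matrices $Y_a(j,i)=h^{-\theta/2}f^j_a(x_i)$ satisfy Lemma 9 with $\theta/2$ in place of $\theta$. The process therefore ends with a family $J^*$ such that
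$$|J^*|\le n_0:=D^A\prod_{a=1}^A\frac{2\rho_a}\theta,\qquad X(J^*,\theta/2)\subseteq X(\mathcal F,\theta).$$

*Step 2: thinning.* Fix a rational $0<\delta\le\theta$ and a number $0<p<1$. We claim that for every $J\subseteq\mathcal F$ and $\eta\ge0$ there is $J'\subseteq J$ with
$$|J'|\le p|J|+B(\delta)/p,\qquad X(J',\eta)\subseteq X(J,\eta+\delta).\tag{8}$$

Say that $f\in J$ is *exposed* by $I\subseteq J$ if some $x\in X(I\setminus\{f\},\eta)$ has $|f|(x)>h^{\eta+\delta}$. We first show that $I$ exposes at most $B(\delta)$ of its own members.

List these members as $f^i$, with corresponding points $x_i$, and put $Y_a(j,i)=h^{-\eta}f^j_a(x_i)$. All off-diagonal pairs are null, and all diagonal entries exceed $h^\delta$ in absolute value. Scale down each row of $Y_A$ until its diagonal entry has absolute value $h^\delta$. This preserves the rank and the null pairs. The definition of a null pair does not involve $\rho_A$, so Lemma 9 applies with both $\theta$ and $\rho_A$ replaced by $\delta$. It gives the bound $B(\delta)$.

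Now let $I$ contain each member of $J$ independently with probability $p$. Whether $f$ is exposed is independent of whether $f\in I$. The expected number of exposed members of $J$ is therefore at most $B(\delta)/p$.

Let $J'$ consist of $I$ and all exposed members. The inclusion in (8) always holds, and the expected size of $J'$ is at most $p|J|+B(\delta)/p$. Some outcome satisfies (8).

*Step 3: iteration.* Let $p=2^{-A}$, and choose $K$ with $p^Kn_0\le1$. Put $\delta_k=2^{-k-1}\theta$ and $\eta_k=\delta_1+\dots+\delta_k$, so that $\eta_0=0$ and $\eta_K\le\theta/2$.

Set $J_K=J^*$. For $k=K,\dots,1$, use (8) with $\delta=\delta_k$ to obtain $J_{k-1}\subseteq J_k$ with $X(J_{k-1},\eta_{k-1})\subseteq X(J_k,\eta_k)$. Then $X(J_0,0)\subseteq X(\mathcal F,\theta)$, and
$$|J_0|\le p^Kn_0+\sum_{k=1}^Kp^{k-2}B(\delta_k)\le1+B(\theta)\sum_{k\ge1}2^{3A-1-k}\le8^AB(\theta).$$

Lemma 9 was used with finitely many sets of parameters, all determined by $A$, $D$, $\theta$ and the $\rho_a$. A single threshold on $h$ therefore suffices. ∎
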